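# CURVATURE ENVELOPES, VARIABLE BANDWIDTH AND MINIMAX SMOOTHING FOR ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

We study regression on one covariate, with independent normal errors of known variances, when the $k$th derivative of the regression function ($k\ge2$) is dominated by a given locally finite measure, its envelope. For every envelope, every fixed design with at least $k$ distinct points and every finite weight measure, the minimax MISE equals the integral of the pointwise minimax MSE, up to a factor depending only on $k$. Indeed, one prior is least favourable at all points, within this factor. It follows that linear smoothers are minimax within the same factor under any quadratically convex constraint on the size of the $k$th derivative. For a nonzero envelope, local fitting of degree $k-1$, with a continuous, symmetric, unimodal kernel of compact support and the best variable bandwidth, is minimax within a constant for all designs if and only if the envelope is doubling. In that case the bandwidth is explicit, and a data-driven bandwidth loses at most a logarithmic factor. With two covariates and $k=2$, there need not be any estimator that is minimax within a constant for all weights.

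**1. Introduction.** The right amount of smoothing at a location depends on the curvature of the regression function $m$, on the design density $f_X$ and on the conditional variance $\sigma^2$. Fan and Gijbels (1992) made this precise for the local linear smoother. They minimized its asymptotic mean integrated squared error (MISE), with weight function $W$, over all variable bandwidths. The best bandwidth is proportional to $\{\sigma^2/(nf_X[m'']^2)\}^{1/5}$, and the minimum is a constant multiple of

$$n^{-4/5}\int |m''(x)|^{2/5}\left\{\frac{\sigma^2(x)}{f_X(x)}\right\}^{4/5}W(x)\,dx. \tag{1.1}$$

They noted that $W$ does not enter the best bandwidth, which they therefore regarded as intrinsic.

This conclusion concerns one family of estimators, in a limit where $m''$, $f_X$ and $\sigma$ are nearly constant across each window. A variable bandwidth is needed most when they are not. We ask what replaces (1.1) for an arbitrary finite sample when all estimators compete, and whether the solution is still free of $W$.

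The optimal bandwidth uses $m$ only through $|m''|$. A natural benchmark is thus a statistician who is told how large the curvature may be at each location. We condition on the design and write

$$Y_j=m(X_j)+\sigma_j\varepsilon_j,\qquad j=1,\dots,n, \tag{1.2}$$

with independent standard normal $\varepsilon_j$ and known $\sigma_j>0$. Fix an integer $k\ge2$, the local linear case being $k=2$. Except in Section 5, the $X_j$ are arbitrary real numbers taking at least $k$ distinct values. An *envelope* is any locally finite Borel measure $\mu$ on $\mathbb R$, and

$$\mathcal F(\mu)=\{m\text{ continuous}:\ m^{(k)}=u\mu\text{ for some }|u|\le1\},$$

the derivative being taken in the sense of distributions. Lebesgue measure gives a Hölder class. For $k=2$, an atom permits a kink, and an interval of measure zero forces linearity. For a class $\mathcal F$ and a finite Borel measure $W$, put

$$R(\mathcal F,W)=\inf_{\hat m}\sup_{m\in\mathcal F}\int E_m\{\hat m(x)-m(x)\}^2\,dW(x),$$

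where the infimum is over all estimators. We write $R(\mathcal F,x)$ when $W$ is the unit mass at $x$. This is the minimax mean squared error (MSE).

Estimation at one point is well understood. Over a convex class, the best affine estimator solves a convex program and is nearly minimax; see Sacks and Ylvisaker (1978), Donoho (1994), Armstrong and Kolesár (2018) and Imbens and Wager (2019). Fan (1993) gives the asymptotic efficiency of the local linear smoother. These results bound $R(\mathcal F(\mu),W)$ from above. They give no matching lower bound, since the hardest function changes with $x$.

The earlier results on global risk that we know of are of three kinds. Without noise, and for a constant envelope, a single perfect spline is hardest at every point [Micchelli, Rivlin and Winograd (1976)]. With noise and irregular designs, Gaïffas (2005, 2009) obtains local and uniform rates under conditions on the local mass of the design. Weights unrelated to the design are treated for Hölder smoothness at most one by Pathak, Ma and Wainwright (2022), Schmidt-Hieber and Zamolodtchikov (2024) and Zamolodtchikov (2026). Finally, Juditsky and Nemirovski (2018) show, for general linear observations, that linear estimators are minimax up to a factor logarithmic in the number of quadratic constraints. An envelope imposes one such constraint at each location.

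Our main result determines $R(\mathcal F(\mu),W)$ within a factor depending only on $k$, with no regularity condition on the envelope, design, variances or weight. It is stated in Section 2, along with its consequence for linear smoothers. Section 3 identifies the envelopes for which a variable bandwidth attains this risk, and Section 4 treats a bandwidth chosen from the data. Section 5 shows that the main result is false for two covariates. Comments follow in Section 6, and all proofs are in Section 7.

**2. Minimax risk and a common least favourable prior.** Say that $w\in\mathbb R^n$ is *exact at* $x$ if $\sum_jw_jP(X_j)=P(x)$ for all polynomials $P$ of degree less than $k$. The bias of $\sum_jw_jY_j$ is then $\int G_{x,w}\,u\,d\mu$, where

$$G_{x,w}(t)=\frac1{(k-1)!}\Big\{\sum_jw_j(X_j-t)_+^{k-1}-(x-t)_+^{k-1}\Big\}$$

is the Peano kernel. The smallest maximal MSE of a linear smoother is therefore

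$$r_\mu(x)=\min_{w\text{ exact at }x}\left\{\Big(\int|G_{x,w}|\,d\mu\Big)^2+\sum_j\sigma_j^2w_j^2\right\}. \tag{2.1}$$

The objective is continuous in $(x,w)$, and strictly convex and coercive in $w$. Hence the minimizer is unique and continuous in $x$. Denote the resulting smoother by $\hat m_\mu$.

THEOREM 1. *For each $k\ge2$ there is $c_k>0$ with the following property. For every envelope $\mu$ and every model (1.2) with at least $k$ distinct design points, there is a prior $\pi$ on $\mathcal F(\mu)$ such that*

$$\int E_m\{\hat m(x)-m(x)\}^2\,d\pi(m)\ge c_k\,r_\mu(x) \tag{2.2}$$

*for all $x\in\mathbb R$ and all estimators $\hat m$. Consequently, for every finite measure $W$,*

$$c_k\int r_\mu\,dW\le R(\mathcal F(\mu),W)\le\int r_\mu\,dW, \tag{2.3}$$

*and the single smoother $\hat m_\mu$ satisfies the upper bound for all $W$.*

Thus $\int r_\mu\,dW$ is the finite sample counterpart of (1.1). Knowledge of $W$ can improve the maximal risk by at most a constant factor, even if nonlinear estimators are allowed.

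REMARK 1. Lower bounds for the MISE are usually built from independent local bumps, but these may be unavailable. Let $k=2$, let $\mu$ have unit atoms at $1,\dots,n-1$, and let $X_j=j-\frac12$. The only members of $\mathcal F(\mu)$ vanishing on the design are multiples of one zigzag, which extends over the whole range. With noise and unequal atoms, such long perturbations coexist with short ones. The proof separates them by an induction of depth $k$.

Because $c_k$ does not depend on $\mu$, we may maximize over envelopes. Let $\nu$ be a locally finite measure. Let $\mathcal V$ be a nonempty convex set of nonnegative measurable functions $v$, with $\sqrt v$ locally $\nu$-integrable. We call

$$\mathcal F=\bigcup_{v\in\mathcal V}\mathcal F(\sqrt v\,\nu) \tag{2.4}$$

*quadratically convex*. Examples are the classes $\{\int|m^{(k)}(t)|^{p(t)}a(t)\,dt\le1\}$, with any measurable $p(\cdot)\ge2$ and $a(\cdot)>0$, and all intersections of such classes. Write $R_L$ for the minimax risk among linear smoothers.

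THEOREM 2. *In the model of Theorem 1, let $\mathcal F$ have the form (2.4), let $W$ be finite, and put $S=\sup_{v\in\mathcal V}\int r_{\sqrt v\,\nu}\,dW$. Then*

$$c_kS\le R(\mathcal F,W)\le R_L(\mathcal F,W)\le S.$$

So linear smoothers are minimax within the factor $1/c_k$, and the class is as hard as its hardest envelope. Donoho, Liu and MacGibbon (1990) proved the corresponding statement for hyperrectangles in the sequence model, where the constraint, the noise and the loss are diagonal in one basis. Here they need share no basis. The exchange of infimum and supremum in the proof is their idea, and Theorem 1 supplies the lower bound.

**3. Optimal variable bandwidth.** We next ask when $\hat m_\mu$ can be replaced by a local fit. Let $K$ be continuous, even and nonincreasing on $[0,\infty)$, with $K(0)=1$ and $\{K>0\}=(-1,1)$. Fix $x$ and put

$$\|g\|_h^2=\sum_j\sigma_j^{-2}K\Big(\frac{X_j-x}h\Big)g(X_j)^2 .$$

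Let $\hat m_h(x)$ be the value at $x$ of the least squares polynomial of degree $k-1$ with these weights. It is defined when the window contains $k$ distinct design points, that is, for $h$ greater than some $h_0(x)>0$.

Let $S_h$ be the Gram matrix of the functions $\{(z-x)/h\}^l$, $0\le l<k$, for this norm. Denote its smallest eigenvalue by $\lambda_h$, and put

$$V_h(x)=(S_h^{-1})_{00},\qquad B_h=h^{k-1}\mu\big((x-h,x+h)\big),\qquad \Phi(h)=\lambda_hB_h^2 .$$

The quantity $V_h(x)$ bounds the variance of $\hat m_h(x)$. It is a reciprocal Christoffel function, as used by Bertin and Klutchnikoff (2026) in density estimation.

An envelope $\mu\ne0$ is *doubling*, with constant $D$, if $\mu(2I)\le D\mu(I)$ for all bounded open intervals $I$. Here $2I$ is the concentric interval of twice the length. The densities $|t|^a$, $a>-1$, are examples, so that zeros and poles of the curvature are allowed.

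THEOREM 3. *Let $K$ be as above and let $\mu\neq0$.*

(a) *If $\mu$ is doubling, then in the model of Theorem 1 the equation $\Phi(h)=1$ has a unique solution $h(x)$, and*

$$c\,V_{h(x)}(x)\le r_\mu(x)\le\sup_{m\in\mathcal F(\mu)}E_m\{\hat m_{h(x)}(x)-m(x)\}^2\le C\,V_{h(x)}(x),$$

*where $c,C>0$ depend only on $k$, $K$ and $D$. Hence, for every finite $W$, this smoother is minimax within a constant, and $R(\mathcal F(\mu),W)$ is of the order $\int V_{h(x)}(x)\,dW(x)$.*

(b) *Suppose that, for some $A<\infty$,*

$$\inf_h\sup_{m\in\mathcal F(\mu)}E_m\{\hat m_h(x)-m(x)\}^2\le A\,R(\mathcal F(\mu),x)$$

*for all $x$ and all such models. Then $\mu$ is doubling.*

Part (a) applies equally at interior points, at the boundary, in gaps of the design and outside its range.

REMARK 2. Let $k=2$ and $d\mu=|m''(t)|\,dt$. Suppose the design is sampled from $f_X$, and that $f_X$, $\sigma$ and $|m''|$ are continuous and positive at $x$. As $h\to0$ and $nh\to\infty$, the eigenvalue $\lambda_h$ is asymptotically proportional to $nhf_X(x)/\sigma^2(x)$, while $B_h\sim2h^2|m''(x)|$. Up to constants, $\Phi(h)=1$ then gives the bandwidth of Fan and Gijbels, and $V_{h(x)}(x)$ gives the integrand of (1.1).

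**4. Performance of a data-driven bandwidth.** The envelope is seldom known. We use the intersection of intervals rule of Goldenshluger and Nemirovski (1997), a relative of the selector of Lepski, Mammen and Spokoiny (1997), on a grid determined by the variance.

Let $V_\infty(x)=\lim_{h\to\infty}V_h(x)$, which is the variance of the global polynomial fit. Put $t_i=2^iV_\infty(x)$ for $i\ge1$. Let $T_i=\hat m_h(x)$ for the largest $h$ with $V_h(x)=t_i$. Such an $h$ can fail to exist only if $x$ is a design point, and $T_i$ is then the precision-weighted mean of the responses at $x$. Define

$$D_i=\big[T_i-(1+2\sqrt i)\sqrt{t_i},\ T_i+(1+2\sqrt i)\sqrt{t_i}\big].$$

Let $\tilde m(x)=T_i$ for the smallest $i$ such that $\bigcap_{l\ge i}D_l\neq\emptyset$, and $\tilde m(x)=0$ if there is none. This estimator uses neither $\mu$ nor $W$.

THEOREM 4. *In the model of Theorem 1, for every doubling envelope $\mu$, every $m\in\mathcal F(\mu)$ and every $x$,*

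$$E_m\{\tilde m(x)-m(x)\}^2\le C\,r_\mu(x)\left\{1+\log\frac{r_\mu(x)}{V_\infty(x)}\right\},$$

*where $C$ depends only on $k$, $K$ and the doubling constant.*

By Theorem 1, $\tilde m$ is therefore minimax for all doubling envelopes and all weights at once, up to this constant, $c_k$ and the logarithmic factor.

**5. Two covariates.** Theorem 1 might be thought to hold whenever the constraints are local. It does not. For a bounded measurable $M:\mathbb R^2\to[0,\infty)$, let $\mathcal F_M$ consist of the functions with Lipschitz gradient whose Hessian has operator norm at most $M(z)$ for almost every $z$.

THEOREM 5. *There is $c>0$ such that, for infinitely many $n$, one can find $M$, a model (1.2) with $n$ design points in $\mathbb R^2$ and a finitely supported $W$ for which:*

(a) $\displaystyle\int R(\mathcal F_M,x)\,dW(x)\ge c\,n^{1/4}R(\mathcal F_M,W)>0$;

(b) *every estimator has maximal risk at least $c\log n$ times the minimax risk, either for $W$ or at one of its atoms.*

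For general envelopes, then, a nearly optimal smoother that is free of $W$ always exists on the line, but not in the plane. Part (b) is a conflict between global and local risk of the kind studied by Cai, Low and Zhao (2007).

**6. Further discussion.** The lower bound rests on Lemma 3 below, which does not involve derivatives. It requires only that each part of the curve be linked to the next through at most $k$ numbers. For example, consider a state space model in which $s_t\in\mathbb R^k$, each pair $(s_{t-1},s_t)$ lies in an arbitrary compact symmetric convex set, and linear functions of $s_t$ are observed with independent normal errors. If one linear functional of each state is to be estimated, the lemma gives a prior that is least favourable for all of them, within a factor depending only on $k$.

The value of $c_k$ produced by the proof is very small, and the best value is unknown. We do not claim that the logarithm in Theorem 4 is sharp. All risks are conditional on the design. The bandwidths of Sections 3 and 4 are attached to the point of estimation. Fan and Gijbels attach theirs to the observations, and we have not proved Theorem 3 for that version.

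**7. Proofs.** The letters $c$ and $C$ denote positive constants that may change from line to line. Put $\|m\|_n^2=\sum_jm(X_j)^2/\sigma_j^2$ and

$$\omega(x)=\sup\{m(x):m\in\mathcal F(\mu),\ \|m\|_n\le1\}.$$

We use the *two-point bound*: if two normal laws with identity covariance have means at distance at most 1, and their targets differ by $\Delta$, then the two MSEs of any estimator add up to at least $\Delta^2/4$. Indeed, the squared errors add up to at least $\Delta^2/2$, and the minimum of the two densities has integral greater than $1/2$.

The first lemma is the usual duality; compare Donoho (1994).

LEMMA 1. $\omega(x)^2/2\le r_\mu(x)\le\omega(x)^2$.

PROOF. If $w$ is exact, $m\in\mathcal F(\mu)$ and $\|m\|_n\le1$, then $m(x)\le\int|G_{x,w}|\,d\mu+(\sum\sigma_j^2w_j^2)^{1/2}$. This gives the first inequality.

On the span of $\mathcal F(\mu)$ we have $|m(x)|\le\omega(x)\max(\|u\|_\infty,\|m\|_n)$. By the Hahn–Banach theorem, $m(x)=\Lambda(u)+\sum w_jm(X_j)$ for a functional $\Lambda$ on $L_\infty(\mu)$ and weights with $\|\Lambda\|+(\sum\sigma_j^2w_j^2)^{1/2}\le\omega(x)$. These weights are exact and have maximal bias at most $\|\Lambda\|$. □

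Theorem 1 is proved in an abstract form that permits induction. A *chain of order $k$* has sites $t=1,\dots,N$. Site $t$ carries a finite-dimensional space $E_t$ with a norm $p_t$, a linear map $A_t$ from $E_t$ to a Euclidean space, and a linear functional $o_t$. Between sites $t$ and $t+1$ there is a space $U_t$ of dimension at most $k$, with linear maps $e\mapsto e^+$ from $E_t$ to $U_t$ and $e\mapsto e^-$ from $E_{t+1}$ to $U_t$.

A *path* is a sequence $f\in\prod E_t$ with $f_t^+=f_{t+1}^-$ for all $t<N$. We write $f(t)$ for this common value. For any sequence, whether or not it is a path, put

$$p(f)=\max_tp_t(f_t),\qquad q(f)=\Big(\sum_t|A_tf_t|^2\Big)^{1/2},\qquad\|f\|=\max\{p(f),q(f)\}.$$

For $C\ge1$, a *$C$-system* is a linear map $T$ from some $\mathbb R^J$ into the paths, together with a finite family $\mathcal R$ of seminorms on $\mathbb R^J$, such that:

(i) $p(T\theta)\le C\max_{\rho\in\mathcal R}\rho(\theta)$ and $q(T\theta)\le C|\theta|$;

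(ii) $E\rho(\xi)\le1$ for each $\rho\in\mathcal R$, where $\xi$ is standard normal in $\mathbb R^J$;

(iii) at each coordinate vector, at most $C$ of the seminorms are nonzero.

Conditioning on the component of $\xi$ along $\theta$ and applying Jensen's inequality to (ii), we get

$$\rho(\theta)\le2|\theta|,\qquad\|T\theta\|\le2C|\theta|. \tag{7.1}$$

LEMMA 2. *For each $k\ge0$ there is $C$, depending only on $k$, such that every chain of order $k$ has a $C$-system with the further property:*

(iv) *for every path $f$ and site $t$, there is $\theta$ with at most $C$ nonzero coordinates, $|\theta|\le C\|f\|$ and $o_t((T\theta)_t)=o_t(f_t)$.*

PROOF. We use three elementary facts. First, one path $g$ with $\|g\|\le C$ gives the $C$-system $T\theta=\theta g$, $\rho(\theta)=|\theta|$.

Second, $C$-systems can be joined by giving them separate coordinates, adding the maps and pooling the seminorms. If each site lies in the supports of at most $L$ of them, the result is an $LC$-system.

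Third, if $\Lambda$ is a linear map of rank $s$ on a subspace of paths, then the unit ball of that subspace contains $g_1,\dots,g_s$ such that every $f$ in the subspace satisfies

$$\Lambda f=\sum_lc_l\Lambda g_l\quad\text{with }|c_l|\le\|f\|. \tag{7.2}$$

To see this, maximize $|\det(\Lambda g_1,\dots,\Lambda g_s)|$ and apply Cramer's rule.

If $k=0$, every sequence is a path. Apply (7.2) with $\Lambda=o_t$ to the paths supported on site $t$, and join the resulting systems. Now let $k\ge1$ and assume the lemma for order $k-1$, with constant $C'$.

*Step 1: blocks.* Call an interval of sites $[a,b]$ a *cut* if, for every path $f$, there is a path $g$ with

$$g_t=f_t\ \ (t<a),\qquad g_t=0\ \ (t>b),\qquad\|g\|\le3\|f\|.$$

Every interval containing site 1 or site $N$ is a cut. Working from left to right, partition the sites into blocks $\mathcal B_1,\mathcal B_2,\dots$, each being the shortest cut that starts at the first unused site. Put $\mathcal B_i^*=\mathcal B_{i-1}\cup\mathcal B_i\cup\mathcal B_{i+1}$, omitting blocks that do not exist.

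Every path $f$ agrees on $\mathcal B_i$ with a path $\tilde f$ that is supported in $\mathcal B_i^*$ and has $\|\tilde f\|\le12\|f\|$. Indeed, cut $f$ on $\mathcal B_{i+1}$ to get $g$, cut $g$ on $\mathcal B_{i-1}$ to get $g'$, and take $\tilde f=g-g'$.

Each site lies in at most three of the sets $\mathcal B_i^*$. It is therefore enough to build, for each $i$, a system supported in $\mathcal B_i^*$ that satisfies (iv) for $t\in\mathcal B_i$.

Write $\mathcal B_i=[a,b+1]$ and $I=[a,b]$. If $I$ is empty, apply (7.2) with $\Lambda=o_{b+1}$ to the paths supported in $\mathcal B_i^*$, and we are done. Otherwise $I$ is not a cut, so $1<a\le b<N$. In this case apply (7.2) on the same subspace with

$$\Lambda f=\big(f(a-1),\,f(b),\,o_{b+1}(f_{b+1})\big).$$

The resulting paths, at most $2k+1$ in number, give (iv) at site $b+1$. The remainder $\tilde f-\sum c_lg_l$ has value zero in $U_{a-1}$ and $U_b$. Its restriction to $I$, extended by zero, is thus a path of norm at most $C\|f\|$. It remains to obtain (iv) for $t\in I$ and paths supported in $I$.

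*Step 2: a nearly conserved quantity.* For $e\in\prod_{t\in I}E_t$, extended by zero, put

$$\mathcal De=(e_{t+1}^--e_t^+)_{t=a-1}^b .$$

As $I$ is not a cut, there is a path $f$ of norm 1 such that $(f(a-1),0,\dots,0)$ lies outside the compact symmetric convex set $\{\mathcal De:\|e\|\le2\}$. For otherwise we could always follow $f$ up to site $a-1$, then $e$, and then zero.

Separate this point strictly from the set by a functional $(\psi_{a-1},\dots,\psi_b)$. Normalize it so that the maximum of $\psi_{a-1}(f(a-1))$ over all paths of norm at most 1 equals 1, and let $\varphi$ be a maximizing path. With

$$d_t(e_t)=\psi_{t-1}(e_t^-)-\psi_t(e_t^+),\qquad t\in I,$$

the separation gives $|\sum_{t\in I}d_t(e_t)|\le\|e\|/2$ for all sequences $e$. By the Hahn–Banach theorem,

$$d_t(e_t)=d_t'(e_t)+\langle w_t,A_te_t\rangle,\qquad\sum_{t\in I}p_t^*(d_t')+\Big(\sum_{t\in I}|w_t|^2\Big)^{1/2}\le\frac12, \tag{7.3}$$

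where $p_t^*$ is the dual norm. For a path $f$, the sequence $\psi_t(f(t))$ has increments $-d_t(f_t)$, and hence total variation at most $\|f\|/2$. Writing $\kappa_t=\psi_t(\varphi(t))$, we obtain for $a-1\le t\le b$

$$|\psi_t(f(t))|\le\tfrac32\|f\|,\qquad\kappa_t\ge\tfrac12,\qquad\sum_{s\in I}|\kappa_s-\kappa_{s-1}|\le\tfrac12. \tag{7.4}$$

*Step 3: lowering the order.* Define a new chain on $I$ as follows. Replace $U_t$, $a\le t<b$, by its quotient modulo $\varphi(t)$. Restrict $E_a$ by $e^-=0$ and $E_b$ by $e^+=0$. Replace $p_t$ by $p_t'(e)=\max\{p_t(e),|\psi_{t-1}(e^-)|\}$, and keep $A_t$ and $o_t$. Since $\varphi(t)\ne0$, this chain has order $k-1$. By (7.4), an original path $f$ supported in $I$ is a new path, with new norm $\|f\|'\le\frac32\|f\|$.

Conversely, a new path $e$ satisfies $e_{t+1}^--e_t^+=j_t\varphi(t)$ for some numbers $j_t$, $a\le t<b$. Put $j_t=0$ for all other $t$, and define

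$$c_t=\sum_{s<t}j_s,\qquad(\mathcal Le)_t=e_t-c_t\tilde\varphi_t,$$

where $\tilde\varphi$ is the localization of $\varphi$ from Step 1. The map $\mathcal L$ is linear, and $\mathcal Le$ is an original path supported in $\mathcal B_i^*$.

To bound $c_t$, note that for $a\le t<b$,

$$\sum_{s=a}^t\kappa_sj_s=\psi_t(e_{t+1}^-)+\sum_{s=a}^td_s(e_s).$$

By (7.3), the right side has modulus at most $\frac32p'(e)+Z(e)$, where

$$Z(e)=\max_{t\in I}\Big|\sum_{s=a}^t\langle w_s,A_se_s\rangle\Big|\le\tfrac12q(e).$$

By (7.4), the sequence $1/\kappa_s$ is bounded by 2 and has total variation at most 2. Summation by parts therefore yields

$$\max_t|c_t|\le6p'(e)+4Z(e)\le8\|e\|'. \tag{7.5}$$

*Step 4: the system.* Let $(T',\mathcal R')$ be the $C'$-system of the new chain. Put $T=\mathcal LT'$, and add to $\mathcal R'$ the one seminorm $\rho_0(\theta)=Z(T'\theta)/C'$. Property (iii) is clear.

For (ii), consider the centred Gaussian process $\sum_{s=a}^t\langle w_s,A_s(T'\xi)_s\rangle/C'$, which starts from zero at $t=a-1$. By (i) for $T'$, its increment from $t$ to $t'$ has variance at most $\sum_{t<s\le t'}|w_s|^2$. The Sudakov–Fernique inequality states that, among centred Gaussian processes, smaller increment variances give a smaller expected maximum [Adler and Taylor (2007), Theorem 2.2.3]. Comparison with Brownian motion on $[0,\frac14]$, together with symmetry, gives $E\rho_0(\xi)\le2\cdot\frac12\sqrt{2/\pi}\le1$.

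Next, $p(\mathcal Le)\le p(e)+12\max|c_t|$ and $q(\mathcal Le)\le q(e)+12\max|c_t|$. The first bound in (7.5) gives the first half of (i). The second bound, with (7.1) for $T'$, gives the other half.

Finally, let $f$ be supported in $I$, let $t\in I$, and take $\theta$ from (iv) for $T'$. Then

$$o_t((T\theta)_t)=o_t(f_t)-c_t\,o_t(\tilde\varphi_t),$$

where $|c_t|\le C\|f\|$ by (7.5) and (7.1). Join the one-path system of $\tilde\varphi$ and give its coordinate the value $c_t$. This proves (iv). □

LEMMA 3. *In a chain of order $k$, suppose the vectors $A_tf_t$ are observed with independent standard normal errors. There is a prior on the paths with $p(f)\le1$ under which, for every $t$, the Bayes MSE for estimating $o_t(f_t)$ is at least*

$$c\max\{o_t(g_t)^2:\ g\text{ a path},\ \|g\|\le1\},$$

*where $c>0$ depends only on $k$.*

PROOF. Take the system and the constant $C$ of Lemma 2, and keep $C$ fixed. Put $A=4C^2+2C$ and

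$$\Omega=\{\theta:\rho(\theta)\le A\text{ for all }\rho\in\mathcal R\}.$$

The prior is the law of $T\xi/(CA)$ given $\xi\in\Omega$. By (i), it is supported in $\{p\le1\}$.

Fix $t$ and a path $g$ with $\|g\|\le1$, and take $\theta_0$ from (iv). Let $\mathcal R_0$ consist of the seminorms that are nonzero at $\theta_0$. By (iii), there are at most $C^2$ of them. Put

$$\Omega_0=\{\theta:\ |\langle\theta,\theta_0\rangle|\le2C,\ \ \rho(\theta)\le4C^2\text{ for all }\rho\in\mathcal R_0\}.$$

With $\gamma$ the law of $\xi$, the inequalities of Markov and Chebyshev give $\gamma(\Omega_0)\ge\frac12$. The Gaussian correlation inequality [Royen (2014)] states that $\gamma(\Omega\cap\Omega_0)\ge\gamma(\Omega)\gamma(\Omega_0)$ for closed symmetric convex sets. Hence $\gamma(\Omega\cap\Omega_0)\ge\gamma(\Omega)/2$, however small $\gamma(\Omega)$ may be.

If $\theta\in\Omega\cap\Omega_0$, then $\theta+\theta_0\in\Omega$ by (7.1). Moreover, the normal density at $\theta+\theta_0$ is at least $\eta=\exp(-2C-C^2/2)$ times that at $\theta$. So the MSE $Q(\theta)$ of any estimator satisfies

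$$2\int_\Omega Q\,d\gamma\ge\eta\int_{\Omega\cap\Omega_0}\{Q(\theta)+Q(\theta+\theta_0)\}\,d\gamma(\theta).$$

The two mean vectors are at distance $q(T\theta_0)/(CA)\le1$, and the targets differ by $o_t(g_t)/(CA)$. The two-point bound completes the proof. □

PROOF OF THEOREM 1. Let $\mathcal F_0$ be the set of $m\in\mathcal F(\mu)$ with $|m(X_j)|\le\sigma_j$ for all $j$. It is compact under locally uniform convergence. Indeed, each member is a polynomial plus a $k$-fold integral of $u\mu$. The unit ball of $L_\infty(\mu)$ is weak\* compact, the integrals are locally equicontinuous, and the values at $k$ distinct points bound the polynomial. In particular, $\omega$ is continuous and its supremum is attained.

Let $z_1<\dots<z_N$ be points that include the design, and take $z_0<z_1$. Choose $m_1,\dots,m_N$ attaining $\omega(z_1),\dots,\omega(z_N)$. Write $Jm=(m,m',\dots,m^{(k-1)})$, with the last derivative right continuous. The $t$th *piece* of $m$ is the pair

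$$\big(Jm(z_{t-1}),\ u|_{(z_{t-1},z_t]}\big).$$

It determines $m$ on $[z_{t-1},z_t]$ and $Jm(z_t)$ linearly.

Let $E_t$ be the span of the $t$th pieces of $m_1,\dots,m_N$. Let $U_t=\mathbb R^k$, the matching condition being agreement of $Jm(z_t)$. Let $o_t$ give $m(z_t)$, and let $A_t$ give the numbers $m(z_t)/\sigma_j$ for those $j$ with $X_j=z_t$. Put

$$p_t(e)=\max\{\|u\|_\infty,\ |A_te|,\ \eta|Jm(z_{t-1})|\},$$

where $\eta>0$ is so small that each $m_i$ gives a path of norm at most 1. A path with $p\le1$, continued with $u=0$ outside $(z_0,z_N]$, is a member of $\mathcal F_0$. Lemma 3 therefore gives a prior on $\mathcal F_0$ whose Bayes MSE at each $z_t$ is at least $c_k\omega(z_t)^2$.

Let the finite sets increase to a dense set, and let $\pi$ be a weak limit point of the priors. For a bounded estimator $\hat a$, the map $(m,z)\mapsto E_m\{\hat a-m(z)\}^2$ is continuous on $\mathcal F_0\times\mathbb R$. The lower bound thus passes to $\pi$, first on the dense set and then everywhere. Bounded estimators suffice, because truncation to the range of $m(x)$ over $\mathcal F_0$ does not increase the risk. Lemma 1 now gives (2.2). Integration gives the lower bound in (2.3), and (2.1) gives the upper bound. □

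PROOF OF THEOREM 2. The first inequality follows from Theorem 1, and the second is trivial. For the third, assume $S<\infty$. For $w\in L_2(W;\mathbb R^n)$ with $w(x)$ exact at almost every $x$, put

$$\Psi(w,v)=\int\Big\{\Big(\int|G_{x,w(x)}|\sqrt v\,d\nu\Big)^2+\sum_j\sigma_j^2w_j(x)^2\Big\}\,dW(x).$$

The maximal MISE of this smoother is at most $\sup_v\Psi(w,v)$, and $\inf_w\Psi(w,v)\le S$ for each $v$. The function $\Psi$ is concave in $v$, since $\sqrt{v(s)v(t)}$ is. It is convex in $w$, and lower semicontinuous by Fatou's lemma.

For $\epsilon>0$, the sets $\{w:\Psi(w,v)\le S+\epsilon\}$ are closed, bounded and convex, hence weakly compact. It suffices to show that finitely many of them, say for $v_1,\dots,v_l$, always intersect. Suppose they do not. The convex set

$$\{y\in\mathbb R^l:\text{ for some }w,\ y_i\ge\Psi(w,v_i)\text{ for all }i\}$$

is nonempty, as concavity at the average of the $v_i$ shows. Separating it from $(-\infty,S+\epsilon)^l$ gives a probability vector $a$ with $\sum a_i\Psi(w,v_i)\ge S+\epsilon$ whenever all the $\Psi(w,v_i)$ are finite. Put $a_i'=(1-\eta)a_i+\eta/l$ with $\eta>0$. Concavity gives

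$$\Psi\Big(w,\sum a_i'v_i\Big)\ge(1-\eta)(S+\epsilon)\quad\text{for every }w.$$

For small $\eta$ the right side exceeds $S$, a contradiction. □

Theorems 3 and 4 require two more lemmas.

LEMMA 4. *Let $P$ be a polynomial of degree less than $k$ whose coefficient vector has Euclidean length 1. There are $y_1,\dots,y_s\in[-1,1]$, with $0\le s<k$, such that*

$$|P(y)|\ge3^{1-k}\prod_{i\le s}|y-y_i|\quad\text{on }[-1,1].$$

*Every interval $J\subset[-1,1]$ contains an interval of length $|J|/(3k)$ on which $|P|\ge\{|J|/(9k)\}^{k-1}$.*

PROOF. Write $P(y)=a\prod(y-\zeta_i)$, so that $|a|\prod(1+|\zeta_i|)\ge1$. If $|\zeta_i|>2$, then $|y-\zeta_i|\ge(1+|\zeta_i|)/3$. If $|\zeta_i|\le2$, let $y_i$ be the nearest point of $[-1,1]$. Then $|y-\zeta_i|\ge|y-y_i|\ge|y-y_i|(1+|\zeta_i|)/3$. Multiplying proves the first claim. For the second, divide $J$ into $k$ equal parts and take the middle third of a part whose interior contains no $y_i$. □

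LEMMA 5. *Let $h>h_0(x)$. For any envelope and any $m\in\mathcal F(\mu)$,*

$$\operatorname{var}\hat m_h(x)\le V_h(x),\qquad\{E_m\hat m_h(x)-m(x)\}^2\le4\cdot9^{k-1}\Phi(h)V_h(x). \tag{7.6}$$

*If $\mu$ is doubling, then, with $C$ depending only on $k$, $K$ and $D$,*

$$\min\{1,\Phi(h)\}\,V_h(x)\le C\,r_\mu(x). \tag{7.7}$$

PROOF. Use the variable $y=(z-x)/h$. The envelope becomes a measure $\bar\mu$ with $\bar\mu((-1,1))=B_h$, and

$$V_h=\max\{P(0)^2:\ \deg P<k,\ \|P\|_h\le1\}. \tag{7.8}$$

The variance bound follows from $K^2\le K$.

Let $g$ be $m$ minus its Taylor polynomial of degree $k-1$ at $y=0$. Its derivatives of orders $0,\dots,k-1$ are bounded by $B_h$ on $(-1,1)$. Let $P$ have a unit coefficient vector and $\|P\|_h^2=\lambda_h$. Let $H$ be the Hermite interpolant of $g$ at the points $y_i$ of Lemma 4, with $H=0$ if $s=0$. The interpolation error formula gives

$$|g-H|\le B_h\prod|y-y_i|\le3^{k-1}B_h|P|\quad\text{on }(-1,1).$$

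The fit reproduces polynomials, so its bias has modulus at most $\sqrt{V_h}\,\|g-H\|_h+|(g-H)(0)|$. By (7.8), each term is at most $3^{k-1}B_h\sqrt{\lambda_hV_h}$. This proves (7.6).

For (7.7), let $P$ now attain (7.8). Its coefficient vector has length $L\le\lambda_h^{-1/2}=B_h\Phi(h)^{-1/2}$. Lemma 4 gives intervals $J_+\subset(0,\frac12)$ and $J_-\subset(-\frac12,0)$, of length $1/(6k)$, on which $|P|\ge cL$. By Lemma 4 and doubling, the Gram matrix of $1,y,\dots,y^{k-1}$ in $L_2(J_+,\bar\mu)$ has smallest eigenvalue at least $cB_h$. Solving $k$ moment equations, we find a polynomial $u$, with $|u|\le CL/B_h$ on $J_+$, such that

$$\frac1{(k-1)!}\int_{J_+}(y-t)^{k-1}u(t)\,d\bar\mu(t)=-P(y)\quad\text{for all }y.$$

For $y\ge0$ put $f(y)=P(y)+\int_{J_+}(y-t)_+^{k-1}u\,d\bar\mu/(k-1)!$. Define $f$ for $y\le0$ in the reflected way, using $J_-$. Then $f=P$ between $J_-$ and $J_+$, $f=0$ beyond them, and $|f|\le CL\le C|P|$ on them. Since $K(\frac12)>0$, we get $\|f\|_n\le C$. Also $|f^{(k)}|\le C\Phi(h)^{-1/2}\bar\mu$ and $f(0)^2=V_h$. Hence $\omega(x)^2\ge c\min\{1,\Phi(h)\}V_h$, and Lemma 1 gives (7.7). □

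PROOF OF THEOREM 3. (a) A doubling measure on $\mathbb R$ has full support, no atoms and infinite total mass. With $P(z)=\sum_la_l(z-x)^l$,

$$h^{2k-2}\lambda_h=\min_{P\ne0}\frac{\|P\|_h^2}{\sum_la_l^2h^{2(l-k+1)}},$$

which is nondecreasing in $h$. Thus $\Phi$ increases continuously and strictly from $0$ to $\infty$ on $[h_0(x),\infty)$. The displayed inequalities follow from Lemma 5 and (2.1), and the integrated statement follows from Theorem 1.

(b) Fix $x$ and $\ell>0$. Place $k$ points at $x+2\ell,\dots,x+(k+1)\ell$, with standard deviation $\tau^2$. Place $k$ more at $x-(k+2)\ell,\dots,x-(2k+1)\ell$, with standard deviation $\tau$. Polynomial extrapolation from the left points shows that

$$\limsup_{\tau\to0}R(\mathcal F(\mu),x)^{1/2}\le C\ell^{k-1}\mu\big((x-(2k+1)\ell,x)\big).$$

Every admissible window contains all the right points. If it contains no left point, the fit interpolates the right points. If it does contain one, the right points have kernel weights at least $K\{(k+1)/(k+2)\}>0$. So, as $\tau\to0$, the weights of $\hat m_h(x)$ converge, uniformly in $h$, to those of extrapolation from the right points. The Peano kernel of that rule has modulus $(t-x)^{k-1}/(k-1)!$ on $[x,x+2\ell]$. The hypothesis therefore implies

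$$\mu([x+\ell,x+2\ell])\le C\sqrt A\,\mu\big((x-(2k+1)\ell,x)\big).$$

Hence extending an open interval to the right by the fraction $1/(2k+2)$ of its length multiplies its measure by at most $1+C\sqrt A$. By reflection, the same holds on the left. A bounded number of such extensions proves doubling. □

PROOF OF THEOREM 4. By (7.8), $V_h$ is continuous and nonincreasing in $h$. The open window of radius $h_0(x)$ contains fewer than $k$ distinct design points. Take $P$ of degree less than $k$ that equals 1 at $x$ and vanishes at those of them that differ from $x$. Since $V_h\ge\|P\|_h^{-2}$, the limit of $V_h$ as $h\downarrow h_0(x)$ is infinite unless $x$ is a design point. At a design point it is at least the variance of the weighted mean there. So every $T_i$ is defined and has variance at most $t_i$.

Let $h^*$ solve $4\cdot9^{k-1}\Phi(h^*)=1$, and let $i^*$ be the smallest $i$ with $t_i>V_{h^*}$. By (7.7), $t_{i^*}\le2V_{h^*}\le Cr_\mu(x)$. For $i\ge i^*$, the estimator $T_i$ either is unbiased or has bandwidth less than $h^*$. By (7.6), its bias has modulus at most $\sqrt{t_i}$.

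Put $Z_i=(T_i-ET_i)/\sqrt{t_i}$. Let $I$ be the smallest $i\ge i^*$ such that $|Z_l|\le2\sqrt l$ for all $l\ge i$. Then $I$ is finite almost surely, and $P(I=i)\le e^{-2(i-1)}$ for $i>i^*$. All $D_l$ with $l\ge I$ contain $m(x)$. Hence the selected index is at most $I$ and its interval meets $D_I$, so that

$$|\tilde m(x)-m(x)|\le3(1+2\sqrt I)\sqrt{t_I}.$$

Taking expectations bounds the MSE by $Ci^*t_{i^*}+CV_\infty(x)$. Finally, $V_\infty(x)\le r_\mu(x)$ by the Gauss–Markov theorem, and $i^*\le C\{1+\log(r_\mu(x)/V_\infty(x))\}$. □

PROOF OF THEOREM 5. Let $N$ be a large power of 2, and let $H=(h_{ij})$ be an $N\times N$ matrix of signs with $H^{\mathsf T}H=NI$. Put $h_{i0}=h_{i,N+1}=0$. Take $\delta>0$ small in terms of $N$. Constants in $O(\cdot)$ may depend on $N$.

For $1\le i\le N$ and $0\le j\le N+1$, define the tiles

$$Q_{ij}=\{z:|z_1-2j|+|z_2-2i|\le1-\delta^2\}.$$

Let $M=0$ on the tiles and $M=M_0/\delta^2$ elsewhere, with an absolute constant $M_0$ to be chosen. The *accurate* design points are $(2j,2i+\delta h_{ij})$ and $(\frac12,2i)$, for all $i,j$, with standard deviation $\delta^2$. The *noisy* points are $(2j,\frac52)$, $1\le j\le N$, with standard deviation $N^{1/4}$. Thus $n=N^2+4N$. Let $W$ have unit atoms at $x_i=(2N+\frac52,2i)$, $1\le i\le N$.

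On $Q_{ij}$, any $g\in\mathcal F_M$ equals $c_{ij}+a_{ij}(z_1-2j)+b_{ij}(z_2-2i)$. Neighbouring tiles are at distance $2\delta^2$, so Taylor's formula gives $|b_{i+1,j}-b_{ij}|\le2M_0$ and

$$c_{ij}+a_{ij}=c_{i,j+1}-a_{i,j+1}+O(\delta^2),\qquad c_{ij}+b_{ij}=c_{i+1,j}-b_{i+1,j}+O(\delta^2). \tag{7.9}$$

If $|g|\le\eta$ at the accurate points, then also

$$c_{ij}=-\delta h_{ij}b_{ij}+O(\eta),\qquad a_{i0}=O(\eta). \tag{7.10}$$

It follows that $b_{ij}+b_{i+1,j}=O(\delta\max|b|+\eta+\delta^2)$. Hence

$$|b_{ij}|\le M_0+O(\delta+\eta),\qquad b_{ij}=(-1)^{i-1}b_{1j}+O(\delta+\eta).$$

Summing the first relation of (7.9) with alternating signs gives $a_{i,N+1}=-2\sum_{j=1}^N(-1)^jc_{ij}+O(\delta^2+\eta)$. With $u_j=(-1)^jb_{1j}$, we conclude that

$$g(x_i)=(-1)^{i-1}\delta(Hu)_i+O(\delta^2+\eta). \tag{7.11}$$

*Upper bounds.* Let $\bar m\in\mathcal F_M$ minimize the largest residual at the accurate points, to within $\delta^2$. It can be chosen measurably from a countable set. Apply (7.11) to $g=(m-\bar m)/2$, for which $E\eta^2=O(\delta^4)$. Since $|Hu|^2=N|u|^2$, we get

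$$R(\mathcal F_M,W)\le5M_0^2\delta^2N^2. \tag{7.12}$$

Let $\hat u_j$ be $(-1)^j$ times the residual from $\bar m$ at the $j$th noisy point. It equals $u_j+O(\delta+\eta)$ plus independent noise of variance $N^{1/2}$. The estimator $\bar m(x_i)+2(-1)^{i-1}\delta(H\hat u)_i$ therefore shows that

$$R(\mathcal F_M,x_i)\le5\delta^2N^{3/2}. \tag{7.13}$$

*Lower bounds.* Fix $i$, let $u$ be the $i$th row of $H$, and set $b=0$ in columns $0$ and $N+1$. Solve (7.9) and (7.10) recursively, with all error terms zero. For small $\delta$, all coefficients are at most 2 in modulus.

The affine functions $\ell,\ell'$ of two neighbouring tiles then agree at the midpoint between their nearest corners. For $z$ and $z'$ in these two tiles, that midpoint is within $\sqrt2|z-z'|$ of $z$, and $|z-z'|\ge2\delta^2$. Thus, with an absolute constant $C$,

$$|\ell(z)-\ell'(z)|\le C\delta^{-2}|z-z'|^2,\qquad|\nabla\ell-\nabla\ell'|\le C\delta^{-2}|z-z'|.$$

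The same holds for all other pairs of tiles, which are at distance at least 1. By Whitney's extension theorem [Stein (1970), Chapter VI], bounded data satisfying these inequalities extend to a function whose gradient has Lipschitz constant at most an absolute multiple of $\delta^{-2}$. This fixes $M_0$.

We obtain $m_i\in\mathcal F_M$ that vanishes at the accurate points, is bounded by 1 at the noisy points, and has $|m_i(x_i)|\ge\delta N/2$ by (7.11). For $0<\theta\le N^{1/4}$, the function $m=\theta N^{-1/4}m_i$ lies in $\mathcal F_M$ and satisfies

$$\|m\|_n\le\theta,\qquad|m(x_i)|\ge\theta\delta N^{3/4}/2. \tag{7.14}$$

With $\theta=1$, the two-point bound gives $R(\mathcal F_M,x_i)\ge\delta^2N^{3/2}/32$. Summing over $i$ and comparing with (7.12) proves (a).

For (b) we use the change of measure of Brown and Low (1996). Suppose $\hat m$ is within a factor $A\le\log N$ of minimax for $W$ and at every $x_i$. By (7.12), some $i$ has $E_0\hat m(x_i)^2\le5M_0^2A\delta^2N$. Take $m$ as in (7.14) with $\theta^2=\frac14\log N$. The Cauchy–Schwarz inequality gives

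$$\{E_m\hat m(x_i)\}^2\le e^{\theta^2}E_0\hat m(x_i)^2\le5M_0^2\delta^2N^{5/4}\log N.$$

For large $N$ this is less than $m(x_i)^2/4$. The MSE at $x_i$ is then at least $\theta^2\delta^2N^{3/2}/16$, and (7.13) forces $A\ge(\log N)/320$. □
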